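# Achievable rates and converse bounds for channel decoding with misestimated a-priori information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uniform bits sent over the binary-input AWGN channel to a MAP sequence decoder which scales its a-priori log-likelihood ratios by a wrong factor θ. We study the largest rate at which the block error probability can vanish. For 0 < θ ≤ 1 this rate equals the Shannon limit with side information. If the bit reliabilities have finite variance and a density bounded away from zero on some interval, the Shannon limit is achievable if and only if θ ≤ 1. If all bits have the same reliability, we prove a strict loss when the overestimate exceeds an explicit threshold. In the latter model we also show that sparse generator codes exceed the generalized mutual information rate for every θ > 1, and we determine the largest rate up to a factor $1-e^{-\Omega(\sqrt\theta)}$ as θ grows.

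## I. Introduction

A receiver often knows something about the message before it observes the channel, because of residual source redundancy or of a correlated measurement at another node. This knowledge can be passed to the decoder as *a-priori information* (API) [2]. If the reliability of the API is known, the largest rate is the Shannon limit $r_S$, the ratio of the channel capacity to the conditional entropy of a message bit [3]. In practice the reliability has to be estimated.

Abrardo [1] analyzed a decoder which uses an estimate $\tilde\rho$ of the probability ρ that an a-priori bit is correct. His main result is the pairwise error bound $e^{-rd\gamma_b}A^w$, where $d$ and $w$ are the codeword and information weights and $A$ depends on ρ and $\tilde\rho$. From it he obtained a design criterion and a cutoff rate for random codes.

The theory of mismatched decoding [4] raises this cutoff rate to a rate $r_G$ of generalized mutual information type [5], and $r_G<r_S$ whenever $\tilde\rho\ne\rho$. Structured ensembles can do better on some channels. Examples are Lapidoth's product codes for parallel channels [6] and superposition codes [7]. Mismatched decoding with side information and a noiseless link is treated in [8]. Upper bounds on the mismatch capacity are given in [9], [10].

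These results leave the largest rate for the decoder of [1] undetermined. The API and the channel form two parallel branches, but the first must carry all $2^k$ messages uncoded, which excludes product codes. Without this constraint a product code would be unaffected by the relative weight of the branches. Hence no upper bound on the mismatch capacity of the two-branch channel can reveal a loss.

In this paper we study the largest rate $r^*$ over all codes, linear or not. We consider *hard* API, which is the model of [1], and *soft* API, whose reliability varies from bit to bit as specified in Section II. Let $L=\ln\frac{\rho}{1-\rho}$ and $\tilde L=\ln\frac{\tilde\rho}{1-\tilde\rho}$. We prove the following.

1. In both models, underestimating the reliability costs no rate: $r^*=r_S$ (Theorem 1).
2. With soft API, every overestimate gives $r^*<r_S$. With hard API this holds when $\tilde L>(L+e^L-1)/2$ (Theorem 2).
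3. With hard API, $r^*>r_G$ for every $\tilde\rho>\rho$. For fixed ρ and signal-to-noise ratio, we find $r^*$ up to a factor $1-e^{-\Omega(\sqrt{\tilde L})}$ as $\tilde L\to\infty$ (Theorem 3).

We do not prove a strict loss for every overestimate with hard API.

Section II gives the model and a general error bound. Sections III and IV deal with underestimated and overestimated reliability. Section V revisits an example of [1], and Section VI concludes.

## II. Error probability evaluation

Logarithms are natural and $h$ is the binary entropy function. The message $X$ is uniform on $\{\pm1\}^k$. A code is any map $c:\{\pm1\}^k\to\{\pm1\}^n$. The received signal is
$$Z=v\,c(X)+N,\qquad N\sim\mathcal N(0,I_n),$$
where $v>0$ is fixed. In the notation of [1], $v^2=2r\gamma_b$.

The API consists of the log-likelihood ratios $\Lambda_i=L_i\tilde X_i$. The reliabilities $L_i\ge0$ are i.i.d. and independent of $X$. Given $L_i$, the sign $\tilde X_i$ equals $X_i$ with probability $1/(1+e^{-L_i})$, independently of everything else. We consider two cases.

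* **Hard API:** $L_i=L$, with $1/2<\rho<1$. We write $p=1-\rho$.
* **Soft API:** $EL_i^2<\infty$, and the law of $L_i$ dominates a positive multiple of Lebesgue measure on some interval $[l_1,l_2]\subset(0,\infty)$. This includes Gaussian log-likelihood ratios, and reliabilities spread uniformly over an arbitrarily short interval.

For a given θ > 0, the decoder maximizes
$$q(x)=v\langle Z,c(x)\rangle+\tfrac\theta2\langle\Lambda,x\rangle ,\tag{1}$$
and ties count as errors. With hard API and $\theta=\tilde L/L$, this is the decoder of [1]. A rate $r$ is *achievable* if some sequence of codes has $n\to\infty$, $k/n\to r$ and vanishing block error probability. The supremum of the achievable rates is $r^*$.

Let $S_i=X_i\Lambda_i$ and $T_j=2vZ_jc_j(X)\sim\mathcal N(2v^2,4v^2)$. These variables are independent of each other and of $X$. Define
$$I(s)=\ln2-E\ln(1+e^{-sT_1}),\qquad F(t)=E\ln(1+e^{-tS_1}).$$
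The function $I$ is strictly concave, and its maximum $I(1)=C$ is the channel capacity. The function $F$ is strictly convex, and its minimum is $F(1)=H_a=H(X_1|\Lambda_1)$. Since $H(X|\Lambda,Z)\ge kH_a-nC$, Fano's inequality gives the known bound
$$r^*\le r_S=C/H_a.\tag{2}$$

Consider now a linear code with $n\times k$ generator matrix $G$ over $\mathbb F_2$. For binary vectors put $S(u)=\sum_{i:u_i=1}S_i$ and $T(y)=\sum_{j:y_j=1}T_j$. An error occurs exactly when
$$\theta S(u)+T(Gu)\le0\quad\text{for some }u\ne0.\tag{3}$$

Take $G=G_2G_1$, where $G_1$ is $m\times k$, $G_2$ is $n\times m$, and both are uniform and independent. This is syndrome compression [11] followed by channel coding, although the decoder is still the joint rule (1). Condition on all $S_i$ and $T_j$, and put
$$\Sigma_t=\sum_ue^{-tS(u)}=\prod_i(1+e^{-tS_i}),\qquad \Pi_s=\prod_j\frac{1+e^{-sT_j}}2 .$$

At most $\Sigma_1$ vectors satisfy $S(u)\le0$. Hence (3) holds for some $u$ with $G_1u=0$ with probability at most $2^{-m}\Sigma_1$.

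The other vectors are grouped by syndrome. For $\sigma\neq0$ in the range of $G_1$, let $Y_\sigma=\max\{e^{-S(u)}:G_1u=\sigma\}$. This syndrome causes an error exactly when $Y_\sigma^\theta e^{-T(G_2\sigma)}\ge1$. Since $G_2\sigma$ is uniform, Markov's inequality bounds the probability of this event by $Y_\sigma^{s\theta}\Pi_s$. For $0<\kappa\le1$, Hölder's inequality gives
$$\sum_\sigma Y_\sigma^{s\theta}\le2^{m(1-\kappa)}\Sigma_{s\theta/\kappa}^{\kappa}.$$
Thus, for all $s>0$ and $0<\kappa\le1$, the average error probability satisfies
$$\overline{P_e}\le E\min\{1,2^{-m}\Sigma_1\}+E\min\{1,2^{m(1-\kappa)}\Sigma_{s\theta/\kappa}^{\kappa}\Pi_s\}.\tag{4}$$

Setting $\kappa=1$ and $s=1/2$, letting $m\to\infty$ and dropping the minimum gives
$$\overline{P_e}\le(1+A)^k\Big(\frac{1+e^{-v^2/2}}2\Big)^n,\qquad A=Ee^{-\theta S_1/2}.$$
For hard API this is the random coding bound of [1]. With $\kappa=1$, large $m$ and the best $s$, the law of large numbers gives the standard rate
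$$r_G=\max_{s>0}\frac{I(s)}{F(s\theta)}.\tag{5}$$
By Jensen's inequality, $r_G$ is at least the cutoff rate of [1]. For $\theta\ne1$ we have $r_G<r_S$, because $s$ and $s\theta$ cannot both equal one.

## III. Underestimated reliability

Let $r<r_S$, and choose $m$ so that $(m/n)\ln2$ converges to a number strictly between $rH_a$ and $C$. By the law of large numbers, $k^{-1}\ln\Sigma_1\to H_a$ and $n^{-1}\ln\Pi_1\to-C$ in probability. For $\theta\le1$, both terms of (4) then vanish with $s=1$ and $\kappa=\theta$.

One code also works for all these θ at once. Indeed, $Y_\sigma^\theta\le1+Y_\sigma$ for every $\theta\in(0,1]$. So the conditional probability that (3) holds for at least one such θ is at most
$$2^{-m}\Sigma_1+(2^m+\Sigma_1)\Pi_1,$$
which tends to zero in probability. Together with (2), this proves the first result.

**Theorem 1.** *For hard or soft API and $0<\theta\le1$, we have $r^*=C/H_a$. Every smaller rate is achieved by one sequence of linear codes, simultaneously for all $\theta\in(0,1]$.*

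The estimate may therefore depend on the received data, provided that it stays in this range. The argument is elementary, and its mechanism is close to that of Lapidoth's example [6]: competitors which share a codeword are counted only once.

The criterion of [1] asks that codewords of low weight correspond to information sequences of high weight. The codes of Theorem 1 carry it to the extreme. One may take $m<k$, and then a whole subspace of information sequences is mapped to the zero codeword.

## IV. Overestimated reliability

### A. A first upper bound

Consider any sequence of codes which achieves a rate $r$. The margin $\Delta=\max_xq(x)-q(X)$ is zero unless an error occurs, and it is at most $\theta\sum_iL_i+2v\sum_j|Z_j|$. The Cauchy–Schwarz inequality gives $E\Delta=o(n)$. Hence, uniformly over all random messages $X'$ jointly distributed with the other variables,
$$E[q(X')-q(X)]\le o(n).\tag{6}$$

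For hard API take $X'=\tilde X$. Since $N$ is independent of $(X,\tilde X)$,
$$E[q(\tilde X)-q(X)]=kp\tilde L-nv^2+v^2E\langle c(X),c(\tilde X)\rangle .$$
The last term is nonnegative, because the Fourier expansion gives $Ec_j(X)c_j(\tilde X)=\sum_{\mathcal A}(1-2p)^{|\mathcal A|}\hat c_j(\mathcal A)^2$. We obtain the Plotkin-type bound
$$r^*\le r_P=\frac{v^2}{p\tilde L}.\tag{7}$$

### B. Auxiliary observations

To treat smaller overestimates, we draw $X'$ from the posterior distribution of an auxiliary receiver. The use of such a receiver, and of the symmetry between two messages in its list, follows Somekh-Baruch [10]. Here we use a two-parameter family of receivers and turn (6) into a differential inequality.

We first describe the auxiliary observation of one bit. In this subsection $X$ and Λ are scalars, and $\Pr(X=1)=\pi=1-\bar\pi$ is arbitrary. We construct a channel from $X$ to $O^\epsilon$, coupled with Λ, such that $O^0$ carries the same information about $X$ as Λ. Let $X'$ be a fresh sample from the posterior given $O^\epsilon$, and define
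$$J(\epsilon,\pi)=-\partial_\epsilon H(X|O^\epsilon),\qquad \Gamma(\epsilon,\pi)=\tfrac\theta2E[\Lambda(X'-X)].$$
We shall find constants $\vartheta>1$, $K$ and $\epsilon_0>0$ such that, for all π and $0\le\epsilon\le\epsilon_0$,
$$\Gamma\ge\vartheta\epsilon J,\qquad \pi\bar\pi/K\le J\le K.\tag{8}$$
Both constructions use the fact that $X$ and $X'$ are exchangeable given $O^\epsilon$.

*Hard API with $\tilde L>(L+e^L-1)/2$.* If $\tilde X\ne X$, set $O^\epsilon=0$ with probability $\epsilon/p$. In all other cases set $O^\epsilon=\tilde X$. Then $\tilde X=O^\epsilon-X\,1\{O^\epsilon=0\}$. The event $O^\epsilon=0$ has probability ε and is independent of $X$, so
$$\Gamma=\tfrac{\tilde L}2E[1\{O^\epsilon=0\}(1-XX')]=2\tilde L\epsilon\,\pi\bar\pi .$$

Put $\varphi(x,y)=(x+y)h\big(x/(x+y)\big)$, so that $\partial_y\varphi=\ln(1+x/y)$. We have
$$H(X|O^\epsilon)=\epsilon h(\pi)+\varphi\big(\pi\rho,\bar\pi(p-\epsilon)\big)+\varphi\big(\bar\pi\rho,\pi(p-\epsilon)\big).$$
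With $R=\rho/(p-\epsilon)$, differentiation gives
$$J=\bar\pi\ln(\bar\pi+\pi R)+\pi\ln(\pi+\bar\pi R)=\pi\bar\pi\int_0^{R-1}\Big(\frac1{1+\pi t}+\frac1{1+\bar\pi t}\Big)dt .$$
The integrand is at least $2/(1+t)$. It is convex in π, so it is largest at $\pi\in\{0,1\}$. Therefore
$$2\pi\bar\pi\ln R\le J\le\pi\bar\pi(R-1+\ln R).$$
Since $R\to e^L$ as $\epsilon\to0$, (8) follows.

*Soft API with θ > 1.* By assumption, we can generate from $|\Lambda|$ and independent randomness a flag $B\in\{0,1\}$ such that $\Pr(B=1)>0$ and $|\Lambda|$ is uniform on $[l_1,l_2]$ given $B=1$. Fix a smooth function $\psi\ge0$, not identically zero, with compact support in $(l_1,l_2)$. For small ε, the equation
$$\Lambda=W-\epsilon BX\psi(W)$$
determines $W$ uniquely. Set $O^\epsilon=(B,W)$.

Given $B=1$ and $X=x$, the density of $W$ on $[l_1,l_2]$ is
$$f_x(t)=\frac{1-\epsilon x\psi'(t)}{(l_2-l_1)\big(1+e^{-xt+\epsilon\psi(t)}\big)}.$$
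It is bounded above and away from zero. Moreover, $\ell=\ln(f_1/f_{-1})$ satisfies $\ell'=1+O(\epsilon)$ uniformly on this interval. Hence
$$\Omega:=E[B\psi(W)1\{X'\ne X\}]=\Pr(B=1)\int\psi\,\frac{2\pi\bar\pi f_1f_{-1}}{\pi f_1+\bar\pi f_{-1}}$$
lies between two positive constant multiples of $\pi\bar\pi$. Since $E[W(X'-X)]=0$, we get $\Gamma=\theta\epsilon\Omega$.

To compute $J$, differentiate $E\ln P_\epsilon(X|B,W)$ with $(X,\Lambda,B)$ held fixed. The explicit dependence of $P_\epsilon$ on ε contributes zero, since the posterior probabilities sum to one. For the remaining term, which comes only from $B=1$ and $W\in[l_1,l_2]$, use
$$\partial_\epsilon W=\frac{X\psi(W)}{1-\epsilon X\psi'(W)},\qquad \partial_t\ln P_\epsilon(x|1,t)=x\,\ell'(t)\big(1-P_\epsilon(x|1,t)\big).$$
This yields
$$J=E\Big[B\psi(W)1\{X'\ne X\}\frac{\ell'(W)}{1-\epsilon X\psi'(W)}\Big]=(1+O(\epsilon))\,\Omega,$$
uniformly in π. So (8) holds with any $\vartheta\in(1,\theta)$.

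### C. Loss with respect to the Shannon limit

We return to a sequence of codes achieving a rate $r\le r_S$, and we assume (8). All constants below are independent of the codes and of $r$. The terms $o(1)$ are uniform in ε and η.

Apply the construction of Subsection B independently to every bit, and call the resulting vector $O^\epsilon$. Using the same noise $N$, define
$$Z^\eta=(v-\eta)c(X)+N,\qquad \Phi(\epsilon,\eta)=\tfrac1nH(X|O^\epsilon,Z^\eta).$$
Here $0\le\eta\le\eta_0$, where $\eta_0\in(0,v/2]$ is so small that
$$\beta:=\vartheta(1-\eta_0/v)>1 .$$
Let $X'$ be a fresh sample from the posterior given $(O^\epsilon,Z^\eta)$. Write $c=c(X)$, $c'=c(X')$, $U=-\partial_\epsilon\Phi$ and $V=\partial_\eta\Phi$. The formulas below show that $U$ and $V$ are continuous and nonnegative.

*The two derivatives.* Give each bit its own parameter $\epsilon_i$. In the decomposition
$$H(X|O,Z^\eta)=H(X_i|O,Z^\eta)+H(X|X_i,O_{-i},Z^\eta),$$
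only the first term depends on $\epsilon_i$. As in the generalized area theorem [12], it follows that
$$nU=\sum_iEJ(\epsilon,\pi_i),\qquad\pi_i=\Pr(X_i=1|O_{-i},Z^\eta).$$
Conditionally on $(O_{-i},Z^\eta)$, the $i$-th coordinate follows the one-bit model with prior $\pi_i$. By concavity, $\Pr(X_i'\ne X_i)\le2E\pi_i\bar\pi_i$. Thus (8) gives
$$\tfrac\theta2E\langle\Lambda,X'-X\rangle\ge\vartheta\epsilon\,nU,\qquad Ed_H(X,X')\le2KnU,\tag{9}$$
where $d_H$ is the Hamming distance.

Next, let
$$\mathrm{mmse}=E\|c-E[c|O^\epsilon,Z^\eta]\|^2=\tfrac12E\|c'-c\|^2=E\langle c,c-c'\rangle .$$
For a Gaussian vector channel, the derivative of the mutual information with respect to the signal-to-noise ratio is half the minimum mean-square error [13]. Applied conditionally on $O^\epsilon$, this gives $nV=(v-\eta)\,\mathrm{mmse}$. Exchangeability gives $E\langle Z^\eta,c'-c\rangle=0$, and therefore
$$E\langle N,c'-c\rangle=nV,\qquad E\langle Z,c'-c\rangle=-\frac{\eta}{v-\eta}\,nV.\tag{10}$$

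*Three inequalities.* The first expresses the success of the decoder. Substituting (9) and (10) in (6), and multiplying by $(v-\eta)/(vn)$, we find
$$\beta\epsilon U\le\eta V+o(1).\tag{11}$$

The second uses the fact that the codeword is a function of the message. For fixed $x$ and $x'$, the variable $\exp\big(t\langle N,c(x')-c(x)\rangle-\frac{t^2}2\|c(x')-c(x)\|^2\big)$ has mean one. The variational formula for relative entropy, applied conditionally on $X$, then gives
$$t\,nV-t^2\,\mathrm{mmse}\le I(N;X'|X)\le H(X'|X).$$
For $t=(v-\eta)/2$, the left side is at least $vnV/8$. Also, $h(y)\le\lambda y+e^{-\lambda}$ for all $\lambda>0$, so
$$H(X'|X)\le\lambda Ed_H(X,X')+ke^{-\lambda}.$$
Use (9) and set $\lambda=vM/(16K)$. For every $M>0$ and all large $n$ we obtain
$$V\le MU+K_1e^{-a_1M},\tag{12}$$
where $a_1=v/(16K)$ and $K_1=16r_S/v$.

The third is Shannon's bound for the auxiliary receiver. By (8), $H(X|O^\epsilon)\ge k(H_a-K\epsilon)$. The capacity at amplitude $v-\eta$ is at most $C-a_2\eta$ for some $a_2>0$, since its derivative in the amplitude is positive and continuous. With $K_2=Kr_S$, this gives
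$$\Phi(\epsilon,\eta)\ge rH_a-C+a_2\eta-K_2\epsilon-o(1).\tag{13}$$

*Integration.* Fix $M\ge\epsilon_0/\eta_0$. We move away from the origin along a straight line, and come back towards it along a curve.

Fano's inequality gives $\Phi(0,0)=o(1)$. On the line $\epsilon=M\eta$, (12) shows that $d\Phi/d\eta=V-MU\le K_1e^{-a_1M}$. Hence
$$\Phi(\epsilon_0,\epsilon_0/M)\le\frac{\epsilon_0}MK_1e^{-a_1M}+o(1).\tag{14}$$

On the curve $(\epsilon,\eta)=(\epsilon_0t^\beta,\epsilon_0t/M)$, $0<t\le1$, inequality (11) reads
$$t\,\frac{d\Phi}{dt}=\eta V-\beta\epsilon U\ge-o(1).$$
So the bound (14) also holds for Φ at every fixed point of this curve.

Choose the point $t_M=\big(a_2/(2K_2M)\big)^{1/(\beta-1)}$, which is below one for large $M$. There $K_2\epsilon=a_2\eta/2$. Comparing (13) with (14) and letting $n\to\infty$ gives
$$C-rH_a\ge\frac{\epsilon_0}M\left[\frac{a_2}2\Big(\frac{a_2}{2K_2M}\Big)^{1/(\beta-1)}-K_1e^{-a_1M}\right].$$
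The first term in the bracket decays polynomially in $M$, and the second exponentially. For large $M$ the right side is thus a positive constant which does not depend on $r$. We have proved the following.

**Theorem 2.** *With soft API, $r^*<r_S$ for every θ > 1. Consequently, $r^*=r_S$ if and only if θ ≤ 1. With hard API, $r^*<r_S$ whenever $\tilde L>(L+e^L-1)/2$.*

### D. Sparse generator codes

In this subsection the API is hard and θ > 1. The dangerous competitors now lie close to $\tilde X$. A sparse generator matrix keeps their codewords correlated with $c(\tilde X)$, which then acts like a cloud center in superposition coding [7].

Fix $\nu\in(0,1)$, $s\in(0,1]$ and an odd integer $D$. The rows of $G$ are independent. Of these, $\lfloor\nu n\rfloor$ are uniform. Each of the others is the modulo-two sum of $D$ independent, uniformly chosen unit vectors.

Let $\mathbf e\in\mathbb F_2^k$ be the error pattern of the API, and suppose for the moment that its weight is $pk$. For a vector $u$, let $y_0$ and $y_1$ be its fractions of ones on the zeros and on the ones of $\mathbf e$. Put
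$$w=\rho y_0+py_1,\qquad\delta=\rho y_0+p(1-y_1),\qquad\mathcal H=\rho h(y_0)+ph(y_1).$$
Then $u$ and $u+\mathbf e$ have weights $wk$ and $\delta k$, and $\theta S(u)=k\tilde L(\delta-p)$. At most $e^{k\mathcal H}$ vectors have a given pair $(y_0,y_1)$. Note that $w+\delta\ge p$ and $\mathcal H\le\min\{h(w),h(\delta)\}$.

Write $\alpha=1-2p$, $g=1-2w$ and $b=1-2\delta$. For a sparse row $j$, let $\chi(u)=(-1)^{(Gu)_j}$. The means of $\chi(\mathbf e)$, $\chi(u)$ and $\chi(u)\chi(\mathbf e)$ are $\alpha^D$, $g^D$ and $b^D$. Therefore
$$\mu:=E[\chi(u)|\chi(\mathbf e)]=\frac{g^D+\chi(\mathbf e)b^D}{1+\chi(\mathbf e)\alpha^D},\qquad E\mu=g^D,\qquad E\mu^2\ge\max\{g^{2D},b^{2D}\}.\tag{15}$$

Condition on $\mathbf e$, on all $T_j$, and on the signs $\chi(\mathbf e)$ of all sparse rows. The rows remain independent. For $u\ne0$, Markov's inequality bounds the probability of $\theta S(u)+T(Gu)\le0$ by
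$$e^{-s\theta S(u)}\prod_j\Big(\frac{1+\mu_j}2+\frac{1-\mu_j}2e^{-sT_j}\Big),$$
where $\mu_j=0$ on the uniform rows.

The logarithm of each factor is continuous in $\mu_j\in[-1,1]$ and is at most $s|T_j|$ in absolute value. So the law of large numbers applies uniformly in $(y_0,y_1)$. The relative weight of $\mathbf e$ tends to $p$, all the expressions are continuous in it, and there are polynomially many pairs $(y_0,y_1)$. It follows that $r$ is achievable if
$$\Xi:=r[\mathcal H+s\tilde L(p-\delta)]-\nu I(s)+(1-\nu)\Psi<0\quad\text{on }[0,1]^2,\tag{16}$$
where
$$\Psi=E\ln\Big(\frac{1+\mu}2+\frac{1-\mu}2e^{-sT_1}\Big)$$
and μ is independent of $T_1$. We evaluate this condition in two ways.

*Improvement on $r_G$.* Take $r=r_G$, $\nu=1/2$, and $s$ attaining the maximum in (5). Stationarity gives $I'(s)=r_G\theta F'(s\theta)$. The two sides have the signs of $1-s$ and $s\theta-1$, so $1/\theta<s<1$.

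Since $Ee^{-sT_1}\le1$, Jensen's inequality gives $\Psi\le0$. Also $\Psi=-I(s)+E\ln(1+\mu\tau)$, where $\tau=\tanh(sT_1/2)$ and $0<E\tau<1$. Using (15) and $\ln(1+y)\le y-y^2/4$ on $(-1,1]$, we get
$$\Xi\le\Xi_0+\tfrac12\big[\max(g,0)^D-\tfrac14b^{2D}E\tau^2\big],\tag{17}$$
where $\Xi_0=r[\mathcal H+s\tilde L(p-\delta)-F(s\theta)]$.

The strictly concave function $\Xi_0$ has maximum zero, attained only at $y_0=1-y_1=1/(1+e^{s\tilde L})$. At this point $g=\alpha b$, and $b>\alpha$ because $s\theta>1$. Hence $0<g<b^2$ there. We distinguish three regions.

* For $w\le w_0$, with $w_0$ small and independent of $D$, we have $\Xi\le r[h(w)+\tilde Lw]-I(s)/2<0$.
* In a small open neighborhood of the maximizer, $0<g\le g_1<b_1^2\le b^2$ for some constants $g_1,b_1$. Then (17) is negative for large $D$.
* Elsewhere, $\Xi_0$ is bounded away from zero and $\max(g,0)^D\le(1-2w_0)^D$. Again (17) is negative for large $D$.

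Thus (16) holds at $r=r_G$ and, by compactness, at a slightly larger rate.

*Large overestimates.* Take $r=(1-\nu)r_P$ with $\nu\le1/2$, and let $\omega=\min\{w,\delta\}$. Taylor's formula gives
$$\ln\Big(\frac{1+\mu}2+\frac{1-\mu}2e^{-x}\Big)\le-\frac{1-\mu}2x+\frac{1-\mu^2}8x^2e^{|x|}.$$
By (15), $1-E\mu^2\le4D\omega$. Apply these bounds to Ψ, and apply the first with $\mu=0$ to $-I(s)$. With $K_3=\frac18E[T_1^2e^{|T_1|}]$, the result is
$$\Xi\le r\mathcal H+sv^2\big[(1-\nu)(g^D-\delta/p)-\nu\big]+K_3s^2(\nu+4D\omega).\tag{18}$$

We claim that $g^D-\delta/p\le e^{-pD}-\omega$. If $w\ge p/2$, then $g^D\le e^{-pD}$ because $D$ is odd, and $\delta/p\ge\omega$. If $w<p/2$, convexity gives $g^D\le e^{-2wD}\le1-2w/p+e^{-pD}$, while $\delta/p\ge1-w/p$. The claim follows in both cases.

Now use $\mathcal H\le\lambda\omega+e^{-\lambda}$, and choose $D$ as the least odd integer not below $\sqrt{\tilde L}$, together with
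$$s=\frac{v^2}{16K_3D},\qquad\lambda=\frac{sp\tilde L}4,\qquad\nu=2(e^{-\lambda}+e^{-pD}).$$
Both $D$ and λ have order $\sqrt{\tilde L}$. For large $\tilde L$ we have $s\le1$, $\lambda\ge1$, $\nu\le1/2$ and $r\lambda\le sv^2/4$. The coefficient of ω in (18) is then at most $sv^2(\frac14-\frac12+\frac14)=0$. What remains is
$$\Xi\le sv^2\big(e^{-\lambda}+e^{-pD}-\tfrac{15}{16}\nu\big)<0.$$
Together with (7), the two evaluations prove the last result.

**Theorem 3.** *With hard API and any $\tilde\rho>\rho$,*
$$r_G<r^*\le\frac{v^2}{(1-\rho)\tilde L}.$$
*For fixed ρ and $v$ there is $a>0$ such that, for all sufficiently large $\tilde L$,*
$$r^*\ge\big(1-e^{-a\sqrt{\tilde L}}\big)\frac{v^2}{(1-\rho)\tilde L}.$$
*Both lower bounds hold already for linear codes.*

## V. Case study: a rate one-half code with hard API

Consider the example $r=1/2$, $\rho=0.9$ of [1]. The table gives, in rounded values, the energy per bit $\gamma_b=v^2/(2r)$ above which each result guarantees vanishing error probability.

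| | $\tilde\rho=0.9$ | $\tilde\rho\downarrow1/2$ |
|---|---|---|
| Cutoff rate of [1] | 0.4 dB | 2.5 dB |
| Rate $r_G$ in (5) | −4.1 dB | 0.2 dB |
| Theorem 1 (optimal) | −4.1 dB | −4.1 dB |

In the other direction, Theorem 2 shows that no code reaches the Shannon limit if $\tilde\rho\ge0.994$. For $\rho=0.7$, the same conclusion holds if $\tilde\rho\ge0.749$. Finally, (7) requires $\gamma_b\ge(1-\rho)\tilde L/2$ at every code rate.

## VI. Conclusions

The two directions of estimation error have different effects on the decoder (1). An underestimate can be absorbed completely by the code. With soft API, no code can absorb an overestimate, however small. With hard API, we proved a loss above an explicit threshold, improved on $r_G$ for every overestimate, and found the largest rate asymptotically for large overestimates.

Two questions remain open. The first is the exact value of $r^*$ for a fixed θ > 1. The second is whether $r^*<r_S$ with hard API in the range $L<\tilde L\le(L+e^L-1)/2$, where we have proved it only when $r_P<r_S$.
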